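# Dimension-Free Linear Convergence of the Alternating Proximal Gradient Method for Incoherent Compressive Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of iterations that Ma's alternating proximal gradient method needs to recover a low-rank matrix and a sparse matrix, both $n\times n$, from noiseless linear measurements of their sum. Suppose that the first has rank $r$ and incoherence $\nu$, and that the second has at most $d\le 10^{-4}n/(\nu r)$ nonzeros in each row and column. Suppose also that the measurements satisfy a restricted isometry property, for which $O(\nu rn+dn\log(en/d))$ Gaussian measurements suffice. We use the zero starting point, a suitable fixed weight and penalty, and a step size that is an absolute constant. The method then reaches relative error $\epsilon$ in $O(\nu r\kappa\log(2/\epsilon))$ iterations, and its low-rank iterates have rank $O(\nu r)$. The number $\kappa$ compares the penalty parameter with the smallest nonzero singular value and the smallest nonzero sparse entry. There is no other dependence on $n$. We prove the same rate for the classical alternating direction method for robust principal component analysis, with no upper bound on the size of the corruptions. The main tool is a primal-dual error bound whose constants do not depend on the dimension.

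**Key words.** Alternating Proximal Gradient Method, Alternating Direction Method of Multipliers, Principal Component Pursuit, Error Bound, Linear Convergence

**AMS subject classifications.** 65K05, 90C25, 90C06, 94A12

## 1. Introduction

Let $L^*\in\mathbb R^{n\times n}$ have low rank, let $S^*\in\mathbb R^{n\times n}$ be sparse, and let $b=\mathcal A(L^*+S^*)$ for a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^p$. Compressive principal component pursuit (CPCP) [20] is the problem

$$\min_{L,S}\ \|L\|_*+\rho\|S\|_1\quad\text{s.t.}\quad \mathcal A(L+S)=b. \tag{1.1}$$

When $\mathcal A$ is the identity, this is robust principal component analysis (RPCA) [4, 6].

Ma [15] proposed the alternating proximal gradient method (APGM) for problems of this kind. With step size $\tau$ and penalty parameter $\mu$, it reads

$$\begin{cases}
L^{k+1}:=\mathrm{MatShrink}\big(L^k-\tau\mathcal A^\top(\mathcal A(L^k+S^k)-b-\mu\lambda^k),\ \tau\mu\big)\\
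S^{k+1}:=\mathrm{Shrink}\big(S^k-\tau\mathcal A^\top(\mathcal A(L^{k+1}+S^k)-b-\mu\lambda^k),\ \tau\mu\rho\big)\\
\lambda^{k+1}:=\lambda^k-(\mathcal A(L^{k+1}+S^{k+1})-b)/\mu .
\end{cases}\tag{1.2}$$

Here $\mathrm{MatShrink}(\cdot,t)$ and $\mathrm{Shrink}(\cdot,t)$ are the proximal mappings of $t\|\cdot\|_*$ and $t\|\cdot\|_1$. Replacing $L^{k+1}$ by $L^k$ in the second line gives the linearized augmented Lagrangian method (LAL) [22]. For RPCA, with $M=L^*+S^*$, the standard algorithm is the alternating direction method of multipliers (ADMM):

$$\begin{cases}
S^{k+1}:=\mathrm{Shrink}(M-L^k+\mu\Lambda^k,\ \mu\rho)\\
L^{k+1}:=\mathrm{MatShrink}(M-S^{k+1}+\mu\Lambda^k,\ \mu)\\
\Lambda^{k+1}:=\Lambda^k-(L^{k+1}+S^{k+1}-M)/\mu .
\end{cases}\tag{1.3}$$

The theorem of [15] says that (1.2) converges if $\tau<1/\|\mathcal A\|_{\rm op}^2$. It gives no rate, and it does not explain why these methods work well on large problems. Candès, Li, Ma and Wright [4] observed for RPCA that the iteration count hardly changes with $n$ and that the iterates stay of low rank. In [15, Table 5.3], LAL with twice its permitted step converges for $\mu=10$ and diverges for $\mu=1$. These observations suggest that the structure of the solution, rather than the dimension or $\|\mathcal A\|_{\rm op}$, governs the iteration. We prove this under incoherence assumptions.

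**Our contributions.** Let $L^*=U\,\mathrm{Diag}(\sigma)V^\top$ be a compact singular value decomposition (SVD) of rank $r\ge1$. Suppose that all rows of $U$ and $V$ have squared norm at most $q/n$. Thus $q=\nu r\ge r$, where $\nu$ is the usual incoherence parameter. Suppose that $S^*$ has at most $d$ nonzeros in each row and column, where $d\ge1$ is an integer. Let $s_{\min}$ be its smallest nonzero magnitude, with $s_{\min}=\infty$ if $S^*=0$. Put

$$\kappa:=\max\Big\{1,\ \frac{\mu}{\sigma_r},\ \frac{\mu\rho}{s_{\min}}\Big\},\qquad e_k^2:=\|L^k-L^*\|_F^2+\|S^k-S^*\|_F^2 .$$

The letters $C$ and $c$ denote positive universal constants.

i) *CPCP (Theorem 4.2).* Let $dq\le10^{-4}n$, $\rho=\sqrt{q/(dn)}$ and $q\mu^2\ge\|L^*\|_F^2+\|S^*\|_F^2$. Let $\mathcal A$ be a restricted isometry on sums of a matrix of rank $O(q)$ and a matrix with $O(dn)$ nonzeros. Then APGM and LAL, started at zero with $\tau=1/4$, satisfy

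$$e_k^2\le Cq\mu^2\exp\Big(-\frac{ck}{q\kappa}\Big),\qquad \sum_k e_k^2\le Cq^2\mu^2,\qquad \operatorname{rank}L^k\le Cq. \tag{1.4}$$

For Gaussian $\mathcal A$, this step exceeds the classical bound by a factor of order $n^2/p$.

ii) *RPCA (Theorem 4.4).* Under the same conditions on $d$ and $\rho$, ADMM started at zero satisfies (1.4) for $k\ge2$ whenever $q\mu^2\ge\|L^*\|_F^2$. The corruptions may be arbitrarily large. We also cover the usual weight $\rho=n^{-1/2}$, under stronger conditions that include random-like signs and $s_{\min}\ge\mu\rho$.

iii) *Error bound (Theorem 2.4).* Both results follow from an error bound for the optimality conditions of (1.1) whose constants do not depend on $n$. It covers degenerate multipliers as well as strictly complementary ones.

For bounded $q$, these results allow a constant fraction of corrupted entries. To our knowledge, they are the first dimension-free linear rates for these fixed-penalty algorithms on CPCP and RPCA. The linear rate deteriorates when $S^*$ has very small nonzero entries, and Proposition 4.5 shows that this really happens for ADMM. The second bound in (1.4) does not involve $\kappa$.

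**Organization.** Section 2 proves the error bound. Section 3 derives the rate of APGM, compares it with earlier work, and discusses the penalty parameter. Section 4 verifies the assumptions for CPCP and RPCA. Section 5 concludes.

## 2. An error bound for principal component pursuit

### 2.1. Notation and assumptions

From now on, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $i$-th row of $Z$ is $Z_i$.

Let $T=\{UE^\top+FV^\top:E,F\in\mathbb R^{n\times r}\}$, and write $Z_\perp=Z-P_TZ$. Let $\Omega$ be the support of $S^*$ and let $\Sigma=\operatorname{sgn}S^*$. The subdifferentials of the two objective terms at $L^*$ and $S^*$ are

$$\mathcal K_L=\{Y:P_TY=UV^\top,\ \|Y_\perp\|_{\rm op}\le1\},\qquad \mathcal K_S=\{Y:P_\Omega Y=\rho\Sigma,\ \|P_{\Omega^c}Y\|_\infty\le\rho\}.$$

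Put $\mathcal Y=\mathcal K_L\cap\mathcal K_S$. The set of multipliers is $\mathcal M=\{\lambda:\mathcal A^\top\lambda\in\mathcal Y\}$. Every $\bar Y\in\mathcal Y$ satisfies

$$\|\bar Y\|_{\rm op}\le1,\qquad\|\bar Y\|_\infty\le\rho,\qquad \bar YV=U,\qquad\bar Y^\top U=V.$$

Finally, let $\mathcal C(r',s')=\{L+S:\operatorname{rank}L\le r',\ \|S\|_0\le s'\}$.

We use three assumptions. The second and third are verified in Section 4.

**(A)** With $\omega:=1/100$, we have $\sqrt{dq/n}\le\omega$ and $q/n\le\omega\rho$.

**(B)** There is $\lambda^*\in\mathcal M$ such that $Y^*=\mathcal A^\top\lambda^*$ satisfies $\|Y^*_\perp\|_{\rm op}\le1/2$ and $\|P_{\Omega^c}Y^*\|_\infty\le\rho/2$.

**(C)** For a given $D\ge1$, there are $r'\ge10^4(r+D^2)$ and $s'\ge10^4(dn+D^2/\rho^2)$ such that

$$\tfrac12\|Z\|^2\le\|\mathcal AZ\|^2\le\tfrac32\|Z\|^2\qquad\text{for all }Z\in\mathcal C:=\mathcal C(r',s'). \tag{2.1}$$

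Incoherence gives $\|Z_iV\|\le\sqrt{q/n}\,\|Z_i\|_1$, and the same for columns and $U$. Hence

$$\|(P_\Omega Z)V\|,\ \|(P_\Omega Z)^\top U\|\le\sqrt{dq/n}\,\|Z\|. \tag{2.2}$$

We also have $\|P_TZ\|^2\le\|ZV\|^2+\|Z^\top U\|^2$.

For a pair of matrices $(H,K)$ we always write

$$R=H+K,\qquad X=P_{\Omega^c}K,\qquad N=\|H\|+\|K\|.$$

Apply $P_T$ to $H=R-X-P_\Omega K$, and use $N\le2\|H\|+\|R\|$. Under (A) this gives

$$N\le3\|R\|+2\|H_\perp\|+2\|XV\|+2\|X^\top U\|+4\omega N. \tag{2.3}$$

The difficulty is to bound $XV$ and $X^\top U$ without losing a factor $\sqrt n$, since $X$ may be concentrated on a few rows or columns.

### 2.2. Two estimates

For $\bar Y\in\mathcal Y$ and given $L,S$, define

$$G(\bar Y):=\big(\|L\|_*-\langle\bar Y,L\rangle\big)+\big(\rho\|S\|_1-\langle\bar Y,S\rangle\big).$$

Both terms are nonnegative. The first estimate uses the curvature of the nuclear norm to tie the row errors to the column errors.

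**Lemma 2.1.** *Assume (A) and (B). For all $L,S$ and all $\bar Y\in\mathcal Y$, the pair $(H,K)=(L-L^*,S-S^*)$ satisfies*

$$N\le C\Big(\|R\|+G(Y^*)+\sqrt{\|L\|_{\rm op}\,G(\bar Y)}\Big).$$

*Proof.* Since $\|L\|_*\ge\langle UV^\top,L\rangle+\|L_\perp\|_*$, assumption (B) gives

$$G(Y^*)\ge\tfrac12\|H_\perp\|_*+\tfrac\rho2\|X\|_1. \tag{2.4}$$

Take an SVD $L=\sum_a t_au_av_a^\top$. Since $\|\bar Y\|_{\rm op}\le1$, we have $\|\bar Yv_a-u_a\|^2\le2(1-u_a^\top\bar Yv_a)$. Therefore

$$\Big\|\bar YL^\top-\sum_at_au_au_a^\top\Big\|^2=\sum_at_a^2\|\bar Yv_a-u_a\|^2\le2\|L\|_{\rm op}G(\bar Y).$$

So $\bar YL^\top$ is close to a symmetric matrix, while $\bar Y(L^*)^\top=U\,\mathrm{Diag}(\sigma)U^\top$ is symmetric. It follows that

$$\|H\bar Y^\top-\bar YH^\top\|\le\xi:=2\sqrt{2\|L\|_{\rm op}G(\bar Y)}.$$

Multiplying on the right by $U$ gives $\|HV-\bar YH^\top U\|\le\xi$.

Put $B=XV$ and $B'=X^\top U$. By (2.2), both $\|B+HV\|$ and $\|B'+H^\top U\|$ are at most $\|R\|+\omega N$. Hence

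$$\|B-\bar YB'\|\le\xi':=\xi+2\|R\|+2\omega N.$$

On the other hand, the entries of $\bar Y$ are bounded by $\rho$, so

$$\langle B,\bar YB'\rangle=\sum_{i,j}\bar Y_{ij}\langle B_i,B'_j\rangle\le\rho\sum_i\|B_i\|\sum_j\|B'_j\|\le\rho\,\frac qn\|X\|_1^2\le\rho^2\|X\|_1^2.$$

Thus $\|B\|^2\le\rho^2\|X\|_1^2+\xi'\|B\|$, which implies $\|B\|\le\rho\|X\|_1+\xi'$. Transposing all matrices gives the same bound for $B'$. Now (2.3) and (2.4) yield

$$N\le11\|R\|+8G(Y^*)+4\xi+12\omega N,$$

and $12\omega<1/2$. □

The second estimate says that $\mathcal K_L$ and $\mathcal K_S$ meet transversally at every point of $\mathcal Y$, including points on its relative boundary.

**Lemma 2.2.** *Assume (A) and (B). Let $\bar Y\in\mathcal Y$, and let $H$ and $K$ lie in the normal cones at $\bar Y$ of $\mathcal K_L$ and $\mathcal K_S$, respectively. Then*

$$N\le14\sqrt q\,\|R\|+8\langle\bar Y-Y^*,R\rangle.$$

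*Proof.* The normal cone conditions are

$$\langle\bar Y,H_\perp\rangle=\|H_\perp\|_*,\qquad \bar Y_{ij}X_{ij}=\rho|X_{ij}|\quad\text{for all }i,j. \tag{2.5}$$

The matrix $\bar Y-Y^*$ is orthogonal to $T$ and vanishes on $\Omega$. By (B) and (2.5),

$$\langle\bar Y-Y^*,R\rangle=\langle\bar Y-Y^*,H_\perp+X\rangle\ge\tfrac12\|H_\perp\|_*. \tag{2.6}$$

The first condition in (2.5) forces $\bar Yv=u$ for every singular pair $(u,v)$ of $H_\perp$ with a positive singular value. Hence $\bar YH_\perp^\top$ is positive semidefinite, and $\langle\bar Y_i,(H_\perp)_i\rangle\ge0$ for every $i$.

Write $P_TH=UE^\top+FV^\top$, where $E=H^\top U$ and $F=(I-UU^\top)HV$. Both have norm at most $N$. Since $\bar YV=U$,

$$\langle\bar Y_i,(P_TH)_i\rangle=\langle U_i,(\bar YE+F)_i\rangle.$$

Take the inner product of $\bar Y_i$ with the $i$-th row of $X=R-P_\Omega K-P_TH-H_\perp$. The last term has a favorable sign, so

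$$\rho\|X_i\|_1\le\rho\sqrt n\,\|R_i\|+\rho\sqrt d\,\|K_i\|+\sqrt{q/n}\,\|(\bar YE+F)_i\|.$$

Multiply by $\rho^{-1}\sqrt{q/n}$ and use (A):

$$\|X_iV\|\le\sqrt q\,\|R_i\|+\omega\|K_i\|+\omega\|(\bar YE+F)_i\|.$$

Taking the Euclidean norm over $i$ gives $\|XV\|\le\sqrt q\|R\|+3\omega N$. The same holds for $X^\top U$ by transposition. Substituting these bounds and (2.6) into (2.3), we obtain

$$N\le7\sqrt q\|R\|+4\langle\bar Y-Y^*,R\rangle+16\omega N,$$

and $16\omega<1/2$. □

### 2.3. The error bound

We measure dual residuals by

$$\|Z\|_{\mathcal C}:=\sup\{\langle Z,Z'\rangle:Z'\in\mathcal C,\ \|Z'\|\le1\}.$$

Then $\|Z\|_{\mathcal C}\le\|Z\|$. Moreover, (2.1) implies $\|\mathcal A^\top w\|_{\mathcal C}\le2\|w\|$, however large $\|\mathcal A\|_{\rm op}$ is.

**Lemma 2.3.** *Assume (C), and let $\|Z\|_{\mathcal C}\le t\le35D$.*

*(a) If the $(r+1)$-th singular value of $W$ is at most $1/2$, then $W+Z$ has at most $r+4t^2$ singular values that are at least $1$.*

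*(b) If $\|P_{\Omega^c}W\|_\infty\le\rho/2$, then $W+Z$ has at most $4t^2/\rho^2$ entries outside $\Omega$ of magnitude at least $\rho$.*

*Proof.* Let $j=\lfloor4t^2\rfloor+1\le r'$. Suppose that $Z$ has $j$ singular values that are at least $1/2$. Testing $Z$ against $j^{-1/2}\sum_{a\le j}u_av_a^\top$, formed from its leading singular pairs, gives $\|Z\|_{\mathcal C}\ge\sqrt j/2>t$. This is a contradiction, and (a) follows from Weyl's inequality. For (b), argue in the same way with the normalized sign matrix of the $\lfloor4t^2/\rho^2\rfloor+1\le s'$ largest entries of $Z$. □

**Theorem 2.4.** *Assume (A), (B) and (C), and let $\mu>0$. Let $(L,S,\lambda)$ satisfy*

$$L+S-L^*-S^*\in\mathcal C,\qquad\|L\|_{\rm op}\le2D\mu,\qquad\|\lambda-\lambda^*\|\le D.$$

*Let $Y_L\in\partial\|L\|_*$ and $Y_S\in\rho\,\partial\|S\|_1$. Let $\bar\lambda$ be the projection of $\lambda$ onto $\mathcal M$, and put $\bar Y=\mathcal A^\top\bar\lambda$. Define*

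$$\delta:=\|\mathcal A(L+S)-b\|+\mu\|Y_L-\mathcal A^\top\lambda\|_{\mathcal C}+\mu\|Y_S-\mathcal A^\top\lambda\|_{\mathcal C},$$

$$\Gamma:=\langle Y_L-\bar Y,L-L^*\rangle+\langle Y_S-\bar Y,S-S^*\rangle\ \ge0. \tag{2.7}$$

*If $\Gamma\le D^2\mu$, then*

$$\|L-L^*\|^2+\|S-S^*\|^2\le CD^2(\delta^2+\mu\Gamma), \tag{2.8}$$

$$\mu^2\|\lambda-\bar\lambda\|^2\le C(q+D^2)\,\kappa\,(\delta^2+\mu\Gamma). \tag{2.9}$$

*Proof.* Expanding (2.7) gives $\Gamma=G(\bar Y)+G'$, where

$$G':=\big(\|L^*\|_*-\langle Y_L,L^*\rangle\big)+\big(\rho\|S^*\|_1-\langle Y_S,S^*\rangle\big)\ge0.$$

Projections are nonexpansive, so $\|\bar\lambda-\lambda^*\|\le D$.

*The primal bound.* Since $\langle\bar Y-Y^*,L^*+S^*\rangle=0$,

$$G(Y^*)=G(\bar Y)+\langle\bar\lambda-\lambda^*,\mathcal A(L+S)-b\rangle\le\Gamma+D\delta.$$

By (2.1), $\|L+S-L^*-S^*\|\le\sqrt2\,\delta$. Lemma 2.1 therefore bounds the primal error by $C(D\delta+\Gamma+\sqrt{D\mu\Gamma})$. As $\Gamma^2\le D^2\mu\Gamma$, this proves (2.8).

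*The dual bound.* The vector $w=\lambda-\bar\lambda$ is normal to $\mathcal M$ at $\bar\lambda$. By (B), the range of $\mathcal A^\top$ contains a point in the relative interiors of both $\mathcal K_L$ and $\mathcal K_S$. The subdifferential sum and chain rules [17, Theorems 23.8 and 23.9] then give $w=\mathcal A(H+K)$, with $H$ and $K$ as in Lemma 2.2.

By (2.5), the rank of $H_\perp$ is at most the number of unit singular values of $\bar Y$. Likewise, $X$ is supported where $|\bar Y_{ij}|=\rho$. Since $\|\bar Y-Y^*\|_{\mathcal C}\le2D$, Lemma 2.3 gives

$$\operatorname{rank}H\le3r+16D^2,\qquad\|K\|_0\le dn+16D^2/\rho^2.$$

Thus $H$, $K$ and $R$ belong to $\mathcal C$, and $\|R\|\le\sqrt2\|w\|$. Also $\langle\bar Y-Y^*,R\rangle=\langle\bar\lambda-\lambda^*,w\rangle\le D\|w\|$. By Lemma 2.2,

$$N\le C(\sqrt q+D)\|w\|. \tag{2.10}$$

Next, (2.5) gives $\langle Y_L-\bar Y,H_\perp\rangle\le0$ and $\langle Y_S-\bar Y,X\rangle\le0$. Therefore

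$$\begin{aligned}\|w\|^2&=\langle\mathcal A^\top\lambda-Y_L,H\rangle+\langle\mathcal A^\top\lambda-Y_S,K\rangle+\langle Y_L-\bar Y,H\rangle+\langle Y_S-\bar Y,K\rangle\\&\le N\Big(\delta/\mu+\|P_T(Y_L-\bar Y)\|+\|P_\Omega(Y_S-\bar Y)\|\Big).\end{aligned}\tag{2.11}$$

Using $\|Y_L\|_{\rm op}\le1$ and $\|Y_S\|_\infty\le\rho$, we have

$$\|P_T(Y_L-\bar Y)\|^2\le\|Y_LV-U\|^2+\|Y_L^\top U-V\|^2\le4\sum_{a=1}^r\big(1-(U^\top Y_LV)_{aa}\big)\le\frac{4G'}{\sigma_r},$$

$$\|P_\Omega(Y_S-\bar Y)\|^2\le2\rho\sum_{(i,j)\in\Omega}\big(\rho-\Sigma_{ij}(Y_S)_{ij}\big)\le\frac{2\rho G'}{s_{\min}}.$$

Both bounds are at most $4\kappa\Gamma/\mu$. Combining them with (2.10) and (2.11) proves (2.9). □

## 3. Alternating proximal gradient method

Throughout Section 3.1, the iteration starts at zero and

$$\tfrac1{10}\le\tau\le\tfrac12\ \text{ for APGM},\qquad\tfrac1{10}\le\tau\le\tfrac14\ \text{ for LAL}. \tag{3.1}$$

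### 3.1. Linear convergence result

For $u=(L,S,\lambda)$, put $|u|^2=\|L\|^2+\|S\|^2+\mu^2\|\lambda\|^2$ and

$$Q(u):=\frac{\|L\|^2+\|S\|^2}{\tau}+\mu^2\|\lambda\|^2-\begin{cases}\|\mathcal AL\|^2&\text{for APGM,}\\ \|\mathcal A(L+S)\|^2&\text{for LAL.}\end{cases}$$

For APGM this is, up to scaling, the quadratic form of [15, Lemma 3.1]. With the steps (3.1) it may be indefinite. However, (2.1) shows that

$$\tfrac12|u|^2\le Q(u)\le10|u|^2\qquad\text{if }\operatorname{rank}L\le r'\text{ and }\|S\|_0\le s'. \tag{3.2}$$

We first show that $Q$ is only evaluated at such triples. Write $u^k=(L^k,S^k,\lambda^k)$ and $u^*=(L^*,S^*,\lambda^*)$. The symbol $\Delta$ denotes the change from step $k$ to step $k+1$. The subgradients produced by that step are

$$\begin{aligned}\mu Y_L&=-\Delta L/\tau+\mathcal A^\top\big(\mu\lambda^{k+1}+\mathcal A(\Delta L+\Delta S)\big),\\ \mu Y_S&=-\Delta S/\tau+\mathcal A^\top\big(\mu\lambda^{k+1}+\mathcal A\Delta S\big).\end{aligned}\tag{3.3}$$

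For LAL, $\mathcal A\Delta S$ in the second line is replaced by $\mathcal A(\Delta L+\Delta S)$. For any $\bar\lambda\in\mathcal M$, let $\Gamma_k(\bar\lambda)\ge0$ be the expression (2.7) at $(L^{k+1},S^{k+1})$ with these subgradients and $\bar Y=\mathcal A^\top\bar\lambda$.

**Lemma 3.1.** *Assume (A), (B) and (C), with $D^2\mu^2\ge20|u^*|^2$. Then for all $k$,*

$$|u^k-u^*|\le D\mu,\qquad\operatorname{rank}L^k\le r+4900D^2,\qquad\|P_{\Omega^c}S^k\|_0\le4900D^2/\rho^2. \tag{3.4}$$

*Moreover, for every $\bar u=(L^*,S^*,\bar\lambda)$ with $\bar\lambda\in\mathcal M$,*

$$Q(u^k-\bar u)-Q(u^{k+1}-\bar u)\ge\tfrac16|\Delta u|^2+2\mu\Gamma_k(\bar\lambda). \tag{3.5}$$

*Proof.* The bounds (3.4) hold for $k=0$. Suppose that they hold at step $k$, and that (3.5) holds at all earlier steps. Put $H^k=L^k-L^*$ and $K^k=S^k-S^*$.

The first line of (1.2) says that $L^{k+1}=\tau\mu\,\mathrm{MatShrink}(W+Z,1)$, where

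$$W=\frac{L^*}{\tau\mu}+Y^*,\qquad Z=\frac{H^k}{\tau\mu}+\mathcal A^\top\Big(\lambda^k-\lambda^*-\frac{\mathcal A(H^k+K^k)}{\mu}\Big).$$

Since $H^k+K^k\in\mathcal C$, we have $\|Z\|_{\mathcal C}\le10D+2(D+\sqrt3D)\le16D$. By (B), the $(r+1)$-th singular value of $W$ is at most $1/2$. Lemma 2.3(a) gives the rank bound for $L^{k+1}$, and in particular $H^{k+1}\in\mathcal C$.

We have $L^*=\tau\mu\,\mathrm{MatShrink}(W,1)$, and proximal mappings are firmly nonexpansive. Hence

$$\|H^{k+1}\|^2\le\tau\mu\langle Z,H^{k+1}\rangle\le8D\mu\|H^{k+1}\|.$$

Similarly, $S^{k+1}=\tau\mu\,\mathrm{Shrink}(W'+Z',\rho)$, where

$$W'=\frac{S^*}{\tau\mu}+Y^*,\qquad Z'=\frac{K^k}{\tau\mu}+\mathcal A^\top\Big(\lambda^k-\lambda^*-\frac{\mathcal A(H^{k+1}+K^k)}{\mu}\Big),$$

with $H^k$ in place of $H^{k+1}$ for LAL. In both cases $\|Z'\|_{\mathcal C}\le10D+2(D+9\sqrt{3/2}\,D)\le35D$. Lemma 2.3(b) gives the sparsity bound for $S^{k+1}$. It follows that (3.2) applies to $\Delta u$, $u^k-\bar u$ and $u^{k+1}-\bar u$.

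Now insert (3.3) into (2.7) and use $\mathcal A(H^{k+1}+K^{k+1})=-\mu\Delta\lambda$. For APGM this gives

$$\mu\Gamma_k(\bar\lambda)=-\langle u^{k+1}-\bar u,\Delta u\rangle_Q-\mu\langle\mathcal A\Delta S,\Delta\lambda\rangle,$$

where $\langle\cdot,\cdot\rangle_Q$ is the symmetric bilinear form of $Q$. Equivalently,

$$Q(u^k-\bar u)-Q(u^{k+1}-\bar u)=Q(\Delta u)+2\mu\langle\mathcal A\Delta S,\Delta\lambda\rangle+2\mu\Gamma_k(\bar\lambda).$$

For LAL the same identity holds without the middle term, so (3.5) follows from (3.2). For APGM, (3.5) follows from

$$Q(\Delta u)\ge\tfrac12\|\Delta L\|^2+2\|\Delta S\|^2+\mu^2\|\Delta\lambda\|^2,\qquad 2\mu|\langle\mathcal A\Delta S,\Delta\lambda\rangle|\le\tfrac95\|\Delta S\|^2+\tfrac56\mu^2\|\Delta\lambda\|^2.$$

Finally, $|u^{k+1}-u^*|^2\le2Q(u^0-u^*)\le20|u^*|^2\le D^2\mu^2$. This closes the induction. □

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, $(L^*,S^*)$ is the unique solution of (1.1), and the iterates of APGM and LAL satisfy*

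$$e_k^2+\mu^2\operatorname{dist}(\lambda^k,\mathcal M)^2\le D^2\mu^2\exp\Big(-\frac{ck}{(q+D^2)\kappa}\Big),\qquad\sum_{k\ge0}e_k^2\le CD^4\mu^2.$$

*Proof.* The pair $(L^*,S^*)$ is optimal by (B). Any other solution has $G(Y^*)=0$. By (2.4), its error $R$ lies in $\mathcal C$, so $R=0$ by (2.1). Lemma 2.1 with $\bar Y=Y^*$ then proves uniqueness.

Let $E_k$ be the minimum of $Q(u^k-\bar u)$ over $\bar\lambda\in\mathcal M$. It is attained when $\bar\lambda$ is the projection of $\lambda^k$ onto $\mathcal M$. Fix this $\bar\lambda$. By (3.5),

$$E_k-E_{k+1}\ge\tfrac16|\Delta u|^2+2\mu\Gamma_k(\bar\lambda). \tag{3.6}$$

Since $0\le E_k\le E_0\le D^2\mu^2/2$, we get $\Gamma_k(\bar\lambda)\le D^2\mu$.

Apply Theorem 2.4 to $(L^{k+1},S^{k+1},\lambda^k)$. Its other hypotheses follow from (3.4) and $\|L^*\|\le D\mu$. By (3.3) and (2.1), $\delta\le C|\Delta u|$. Thus (2.8), (2.9) and (3.6) give

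$$e_{k+1}^2\le CD^2(E_k-E_{k+1}),\qquad\mu^2\|\lambda^k-\bar\lambda\|^2\le C(q+D^2)\kappa\,(E_k-E_{k+1}). \tag{3.7}$$

Summing the first inequality, and using $e_0\le D\mu$, proves the second claim. Also,

$$E_{k+1}\le10\big(e_{k+1}^2+2\mu^2\|\lambda^k-\bar\lambda\|^2+2|\Delta u|^2\big)\le C(q+D^2)\kappa\,(E_k-E_{k+1}). \tag{3.8}$$

So $E_k$ decreases geometrically at the stated rate. The first claim follows from (3.2). □

### 3.2. Relation to existing works

Combining a descent inequality with an error bound is a standard route to linear convergence. Han, Sun and Zhang [10] developed it for ADMM, and Zhou and So [25] proved error bounds for nuclear norm problems under strict complementarity. Local rates for splitting methods appear in [13] and, recently, in [8]. These works do not bound the constants for (1.1) independently of $n$. Theorem 2.4 does so, on a region that contains the whole trajectory.

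Restarted methods converge linearly when the objective grows sharply around the solution [2, 7]. Ding and Wang [9] obtained nearly dimension-free rates in this way, using mirror descent, for a sparse or a low-rank signal alone. Euclidean sharpness is not dimension-free in our setting. To see this, take $L^*=uu^\top$ with $u=n^{-1/2}(1,\dots,1)^\top$, and move $te_1u^\top$ from $S$ to $L$. The objective grows by at most $(\rho\sqrt n+n^{-1/2})t+O(t^2)$. This slope is $O(n^{-1/2})$ when $d$ is proportional to $n$ and $\rho=(dn)^{-1/2}$. Lemmas 2.1 and 2.2 are designed to handle such directions.

Agarwal, Negahban and Wainwright [1] used restricted curvature to prove fast convergence of gradient methods up to statistical precision. The idea of keeping the iterates sparse by induction, so that only restricted constants matter, appears in the homotopy method of Xiao and Zhang [21]. Lemma 3.1 applies this idea to a primal-dual iteration with a fixed penalty.

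Nonconvex methods with fast linear rates are known for RPCA [16] and for its compressive version [18, 23]. Their rates need not depend on $s_{\min}$, and we do not claim that (1.2) or (1.3) is faster.

For recovery itself, Wright et al. [20] need $O(\log^2n)$ random measurements per degree of freedom, for a fixed $L^*$ with random corruptions. Their model allows more corruptions than ours when the rank is large. Tanner and Vary [18] allow $O(n^2/q^2)$ corruptions in arbitrary positions, with a weight similar to ours. Theorem 4.2 allows order $n^2/q$ corruptions spread over the rows and columns, and holds for all such pairs at once.

### 3.3. How to choose the penalty parameter

Lemma 3.1 requires $\mu$ to be large enough. Some such condition is necessary for large steps. The threshold for LAL below is the one known for general convex problems [11].

**Proposition 3.3.** *Let $\mathcal A\mathcal A^\top v=a^2v$ and $\langle v,b\rangle\ne0$. Suppose that $\tau a^2>2$ for APGM, or that $\tau a^2>2/3$ for LAL. Then, for all sufficiently small $\mu$, the sequence started at zero is unbounded.*

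*Proof.* Each shrinkage changes its argument by $O(\mu)$, uniformly in the argument. Put $z_k=\mu\langle v,\lambda^k\rangle$. Let $\chi=(1-\tau a^2)^2$ for APGM and $\chi=1-2\tau a^2$ for LAL. Applying $\langle v,\mathcal A\,\cdot\rangle$ to the primal updates and eliminating the residual gives

$$z_0=0,\qquad z_1=\chi\langle v,b\rangle+O(\mu),\qquad z_{k+1}=\chi(2z_k-z_{k-1})+O(\mu),$$

uniformly in $k$. Since $\chi>1$ or $\chi<-1/3$, the polynomial $\zeta^2-2\chi\zeta+\chi$ has real roots $\zeta_1,\zeta_2$ with $|\zeta_1|>1$. The numbers $y_k=z_{k+1}-\zeta_2z_k$ satisfy $y_{k+1}=\zeta_1y_k+O(\mu)$, and $y_0$ stays away from zero as $\mu\to0$. Hence $|y_k|\to\infty$ for small $\mu$. □

Together with Theorem 3.2, this gives a mechanism for the behavior in [15, Table 5.3]: the same large step can diverge for small $\mu$ and converge for large $\mu$. Our constants are too large to cover those particular experiments.

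## 4. Applications

We first construct a dual certificate for fully observed data. The construction is the least-squares one used in [6, 12].

**Lemma 4.1.** *Suppose that one of the following holds:*

*(a) $dq\le10^{-4}n$ and $\rho=\sqrt{q/(dn)}$;*

*(b) $\rho=n^{-1/2}$, $dqr\le10^{-4}n$, $q\le10^{-2}\sqrt n$ and $\|\Sigma\|_{\rm op}\le\sqrt n/8$.*

*Then (A) holds, and there is $Y^\circ\in\mathcal Y$ with*

$$\|Y^\circ_\perp\|_{\rm op}\le\tfrac14,\qquad\|P_{\Omega^c}Y^\circ\|_\infty\le\tfrac\rho4,\qquad\|Y^\circ-\rho\Sigma\|\le2\sqrt r.$$

*Proof.* Assumption (A) is immediate. For $Z$ supported on $\Omega$ we have $\|Z\|_{\rm op}\le d\|Z\|_\infty$. In case (a), $\rho d\le\omega$. Hence $\rho\|\Sigma\|_{\rm op}\le1/8$ in both cases.

Each of the three terms of $P_TZ=UU^\top Z+ZVV^\top-UU^\top ZVV^\top$ has entries at most $(dq/n)\|Z\|_\infty$ when $Z$ is supported on $\Omega$. So $P_TP_\Omega$ has norm at most $3\omega^2$ in $\|\cdot\|_\infty$. By (2.2), it has norm at most $2\sqrt{dq/n}$ in $\|\cdot\|$, and so does its adjoint $P_\Omega P_T$. Define

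$$J=\sum_{j\ge0}(P_TP_\Omega)^j(UV^\top-\rho P_T\Sigma)\in T,\qquad Y^\circ=\rho\Sigma+P_{\Omega^c}J.$$

Then $P_TY^\circ=UV^\top$ and $P_\Omega Y^\circ=\rho\Sigma$. Since $\|UV^\top\|_\infty\le\omega\rho$, we get $\|J\|_\infty\le2\omega\rho$. Since $\|P_T\Sigma\|\le2\sqrt r\|\Sigma\|_{\rm op}$, we get $\|J\|\le2\sqrt r$.

Finally, $Y^\circ_\perp=(\rho\Sigma-P_\Omega J)_\perp$, and

$$\|P_\Omega J\|_{\rm op}\le\min\big\{2\omega\rho d,\ 4\sqrt{dqr/n}\big\}\le4\omega$$

in either case. Thus $\|Y^\circ_\perp\|_{\rm op}\le1/8+4\omega\le1/4$. □

### Application 1. APGM for CPCP

**Theorem 4.2.** *There is a universal constant $C_0$ with the following property. Let $dq\le10^{-4}n$, $\rho=\sqrt{q/(dn)}$ and $q\mu^2\ge\|L^*\|^2+\|S^*\|^2$. Suppose that (2.1) holds on $\mathcal C(C_0q,C_0dn)$. Then $(L^*,S^*)$ is the unique solution of (1.1). The iterates of APGM and LAL, started at zero with steps (3.1), satisfy (1.4) and $\|S^k\|_0\le Cdn$.*

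*Proof.* We verify (B) with $\|\lambda^*\|\le5\sqrt q$. Let $\mathcal K_L'$ and $\mathcal K_S'$ be defined like $\mathcal K_L$ and $\mathcal K_S$, but with the bounds $1/2$ and $\rho/2$. We must show that the compact convex set

$$\big\{(Y-\mathcal A^\top\lambda,\ Y'-\mathcal A^\top\lambda):Y\in\mathcal K_L',\ Y'\in\mathcal K_S',\ \|\lambda\|\le5\sqrt q\big\}$$

contains the origin. Equivalently, its support function

$$h(H,K)=\langle UV^\top,H\rangle+\tfrac12\|H_\perp\|_*+\rho\langle\Sigma,K\rangle+\tfrac\rho2\|X\|_1+5\sqrt q\,\|\mathcal AR\|$$

must be nonnegative. Put $t=(\|H_\perp\|_*+\rho\|X\|_1)/(36\sqrt q)$. The matrix of Lemma 4.1 satisfies $\|Y^\circ\|\le\rho\sqrt{dn}+2\sqrt r\le3\sqrt q$. Therefore

$$h(H,K)\ge\langle Y^\circ,R\rangle+9\sqrt q\,t+5\sqrt q\|\mathcal AR\|\ge\sqrt q\,\big(-3\|R\|+9t+5\|\mathcal AR\|\big). \tag{4.1}$$

We now use the block decomposition of [5]. Split the singular values of $H_\perp$, in decreasing order, into groups of size $\lceil36^2q\rceil$. Split the entries of $X$, in decreasing magnitude, into groups of size $36^2dn$. Let $R'$ be $P_TH+P_\Omega K$ plus the first group of each kind.

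For $C_0$ large, $R'$ and all the remaining groups lie in $\mathcal C(C_0q,C_0dn)$. The norm of each remaining group is at most the sum of the magnitudes in the preceding group, divided by the square root of the group size. So these norms sum to at most $t$. By (2.1),

$$\|R\|\le\sqrt2\|\mathcal AR'\|+t\le\sqrt2\|\mathcal AR\|+(\sqrt3+1)t.$$

Hence the right side of (4.1) is nonnegative, and (B) holds.

Now $|u^*|^2\le26q\mu^2$, so we may take $D^2=520q$. Since $D^2/\rho^2=520dn$, assumption (C) holds for $C_0$ large. Lemma 3.1 and Theorem 3.2 complete the proof. □

By (2.1) and (2.2), the choice $\mu=2\|b\|/\sqrt q$ is admissible and is within a constant factor of the smallest admissible value. With this choice, relative error $\epsilon$ is reached in $O(q\kappa\log(2/\epsilon))$ iterations. Whatever the value of $\kappa$, at most $O(q/\epsilon^2)$ iterates have relative error above $\epsilon$.

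Moreover, $\kappa=O(1)$ in the following well-scaled case: $\|L^*\|$ and $\|S^*\|$ are comparable, the nonzero singular values of $L^*$ are comparable, and the nonzero magnitudes in $S^*$ are comparable.

The restricted isometry property proved in [18] concerns sums whose low-rank part is incoherent. We have not shown that the iterates are incoherent, so we need the following version. Its proof uses Dudley's argument for bounding packings by sign patterns. See [24] for general covering bounds of this kind.

**Lemma 4.3.** *Let $\mathcal A$ have independent $\mathcal N(0,1/p)$ entries, and let $r'\ge1$ and $1\le s'\le n^2$ be integers. If $p\ge C(r'n+s'\log(en^2/s'))$, then (2.1) holds on $\mathcal C(r',s')$ with probability at least $1-2e^{-cp}$.*

*Proof.* Take $P\ge2$ unit-norm elements of $\mathcal C(r',s')$ at mutual distances at least $\epsilon\in(0,2]$. Put $v=2r'n+s'$ and $m=v+\lceil2\pi\epsilon^{-1}\log P\rceil$. A Gaussian linear functional gives two of these elements opposite signs with probability at least $\epsilon/\pi$. By a union bound, there are $m$ functionals that give them $P$ distinct sign vectors in $\{\pm1\}^m$.

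Fix the support of the sparse part and factor the low-rank part. The functionals become polynomials of degree at most two in $v$ variables. By Warren's theorem [19], $m\ge v$ such polynomials realize at most $(8em/v)^v$ sign vectors in $\{\pm1\}^m$. Hence

$$P\le(en^2/s')^{s'}(8em/v)^v.$$

With $x=(\log P)/v$, we have $m/v\le2\pi(1+x)/\epsilon$ and $\log(1+x)\le1+x/2$. It follows that

$$\log P\le2s'\log(en^2/s')+2v\log(C/\epsilon).$$

By Dudley's entropy integral, the unit-norm elements of $\mathcal C(r',s')$ have Gaussian width $w\le C(r'n+s'\log(en^2/s'))^{1/2}$. The matrix deviation inequality [14] says that, with probability at least $1-2e^{-t^2}$, all of them satisfy $|\|\mathcal AZ\|-1|\le C(w+t)/\sqrt p$. Take $t$ to be a small multiple of $\sqrt p$. □

Thus $p\ge C(qn+dn\log(en/d))$ Gaussian measurements give Theorem 4.2 with high probability, simultaneously for all admissible pairs $(L^*,S^*)$. For such maps, $\|\mathcal A\|_{\rm op}^2\ge cn^2/p$ with high probability, so the classical condition only permits $\tau=O(p/n^2)$.

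### Application 2. ADMM for RPCA

**Theorem 4.4.** *Let $\mathcal A$ be the identity and let $q\mu^2\ge\|L^*\|^2$. Assume either case (a) of Lemma 4.1, or case (b) together with $s_{\min}\ge\mu\rho$. Then the iterates of (1.3), started at $L^0=\Lambda^0=0$, satisfy $\operatorname{rank}L^k\le r+200q$ for all $k$, and*

$$e_k^2\le Cq\mu^2\exp\Big(-\frac{ck}{q\kappa}\Big)\quad(k\ge2),\qquad\sum_{k\ge2}e_k^2\le Cq^2\mu^2.$$

*Proof.* Assumption (B) holds with $Y^*=Y^\circ$. Assumption (C) holds for every $D$, with $\mathcal C$ the whole space. Step $k$ produces the subgradients

$$Y_L=\Lambda^{k+1},\qquad Y_S=\Lambda^{k+1}+\Delta L/\mu.$$

For $\bar Y\in\mathcal Y$, put $Q_k(\bar Y)=\|L^k-L^*\|^2+\mu^2\|\Lambda^k-\bar Y\|^2$. Substitute

$$S^{k+1}-S^*=-\mu\Delta\Lambda-(L^{k+1}-L^*) \tag{4.2}$$

into (2.7). This gives

$$Q_k(\bar Y)-Q_{k+1}(\bar Y)=\|\Delta L+\mu\Delta\Lambda\|^2+2\mu\Gamma\ge\|\Delta L\|^2+\mu^2\|\Delta\Lambda\|^2+2\mu\Gamma. \tag{4.3}$$

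The inequality uses monotonicity and $\Lambda^k\in\partial\|L^k\|_*$.

Let $\Pi$ be the entrywise projection onto $[-\mu\rho,\mu\rho]$, and put $W^k=L^k+\mu\Lambda^k$. Then $W^1=\Pi(M)$ and $\|\Pi(M)-\Pi(S^*)\|\le\|L^*\|$. The quantity $\|\Pi(S^*)-\mu\rho\Sigma\|$ is at most $\mu\rho\sqrt{dn}=\mu\sqrt q$ in case (a), and is zero in case (b). Using monotonicity again, and then Lemma 4.1,

$$Q_1(Y^*)^{1/2}\le\|W^1-L^*-\mu Y^*\|\le2\|L^*\|+3\mu\sqrt q\le D\mu,\qquad D:=5\sqrt q.$$

By (4.3), $Q_k(Y^*)\le D^2\mu^2$ for all $k\ge1$. Hence $\|W^k-L^*-\mu Y^*\|\le\sqrt2D\mu$. Since $L^k=\mathrm{MatShrink}(W^k,\mu)$, Lemma 2.3(a) gives the rank bound.

Let $E_k=\min_{\bar Y\in\mathcal Y}Q_k(\bar Y)$. For $k\ge1$, apply Theorem 2.4 to $(L^{k+1},S^{k+1},\Lambda^k)$. Here $\delta\le\|\Delta L\|+3\mu\|\Delta\Lambda\|$, and (4.3) gives $\Gamma\le D^2\mu$. We obtain (3.7) and (3.8) as before, with (4.3) in place of (3.6) and with $\|\Delta L\|^2+\mu^2\|\Delta\Lambda\|^2$ in place of $|\Delta u|^2$. Finally, (4.2) and (4.3) give $e_{k+1}^2\le CE_k$. Both bounds follow. □

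In case (a), $d$ is only an upper bound. We may take it of order $n/q$, so that $\rho$ is of order $q/n$. Take also $\mu=\|L^*\|/\sqrt q$. Then $\kappa=O(\sigma_1/\sigma_r)$ whenever every corruption is at least $\sqrt q$ times the root-mean-square entry of $L^*$.

In case (b), the condition on $\Sigma$ is a mild one for random signs. Independent symmetric signs on a fixed support give $\|\Sigma\|_{\rm op}=O(\sqrt d+\sqrt{\log n})$ with high probability [3].

The last result shows that a small corruption can delay ADMM for order $\kappa$ iterations.

**Proposition 4.5.** *Let $\rho\ge4/n$, $L^*=\mu uu^\top$ with $u=n^{-1/2}(1,\dots,1)^\top$, and $S^*=se_1e_1^\top$ with $s>0$. Then (1.3), started at zero, has $S^k=0$ for $1\le k\le\mu\rho/(2s)$.*

*Proof.* Let $B^k=M-(2L^k-W^k)$ be the argument of the entrywise shrinkage. Then $W^{k+1}=L^k+\Pi(B^k)$. This is the Douglas–Rachford map, which is nonexpansive in $W^k$ and $1$-Lipschitz in $M$. The map $W^k\mapsto2L^k-W^k$ is also nonexpansive.

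For $s=0$, direct calculation gives $B^k\in\{L^*,2L^*\}$ for all $k$, so $\|B^k\|_\infty\le\mu\rho/2$. Passing to $s>0$ changes $W^k$ by at most $ks$, and hence changes $B^k$ by at most $(k+1)s$. So $S^{k+1}=0$ whenever $(k+1)s\le\mu\rho/2$. □

## 5. Conclusions

Under incoherence and a restricted isometry property, APGM with a suitable fixed weight and penalty solves CPCP from the zero starting point at a linear rate that depends only on $q$ and $\kappa$. Its iterates remain of low rank and sparse, and its step size need not shrink with $\|\mathcal A\|_{\rm op}$. The same error bound gives a dimension-free rate for the classical ADMM on RPCA.

We have treated square matrices and noiseless data, and have not optimized the constants. We do not know whether the factor $q$ in the iteration count is necessary. It is also open whether the compressive result holds with the weight $n^{-1/2}$ when a constant fraction of the entries is corrupted.
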